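# The price of not knowing the number of stragglers in job cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider balanced assignments of $n$ jobs to $c$ servers, where each job is cloned $r$ times and a uniformly random set of $x$ servers responds. Sarmasarkar and Pillai showed that a proximally compact assignment, if one exists, minimizes the variance of the number of distinct jobs received for all $x$ at once. We show that this guarantee does not extend to all parameters, even approximately. If $r/c\le 1/2$ is bounded away from zero and $c$ is large, then for some $n$ every balanced assignment exceeds the minimum variance, at some $x$, by a factor $2^{\Omega(c)}$, which is also $n^{\Omega(1)}$. Both forms are tight up to the constant in the exponent: for all parameters, one assignment is within a factor $\min\{2^{5c},4n^7\}$ of the minimum at every $x$. In contrast, if servers straggle independently with a common probability, one assignment is within a factor $2+r/c$ at every value of that probability.

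## I. Introduction

A master that distributes jobs among unreliable servers can protect itself by sending each job to several of them. It must fix the assignment before it learns which servers will straggle, or how many. If all jobs have equally many clones and the responding set is uniform given its size, then the expected number of jobs recovered does not depend on the assignment. The variance does, and a good assignment keeps it small.

Sarmasarkar and Pillai [1] call a balanced assignment *proximally compact* if the number of servers shared by two jobs takes at most two values, and these are consecutive. They prove that such an assignment has the least variance for every number of responding servers, and hence for every distribution of that number. A master that has one loses nothing by being ignorant of the straggling statistics.

These assignments need not exist, and [1] asks whether modified designs can give nearly extremal variance. In this paper, we ask how much of the guarantee survives for general parameters: within what factor can one assignment be optimal for every number of stragglers?

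## II. Our contributions

Let $\rho$ be the least factor within which one balanced assignment is optimal for all $x$. We prove the following.

a) For $r\le c/2$ with $r/c$ bounded away from zero and $c$ large, some $n$ has $\rho\ge2^{\Omega(c)}$ and $\rho\ge n^{\Omega(1)}$ (Theorem 1 and Corollary 1). For $r=c/2$, any prescribed constant loss occurs with polynomially many jobs and bounded $x$.

b) For all parameters, $\rho\le\min\{2^{5c},4n^7\}$ (Theorem 2). The worst case is therefore exponential in the number of servers and polynomial in the number of jobs.

c) For independent, identically distributed stragglers, one balanced assignment is within a factor $2+r/c$ of optimal for all straggling probabilities (Theorem 3).

### A. Roadmap

Section IV fixes notation, and Section V decomposes the variance and gives two ways to make it small. Section VI bounds $\rho$ from both sides. Section VII treats independent stragglers. The appendices contain the detailed proofs.

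## III. Related work

The closest work besides [1] concerns file placement under independent server failures. Jean-Marie et al. [2] conjectured that one placement always minimizes the variance for all failure probabilities. Bermond et al. [3] proved this for $r=2$, and whenever a *well balanced* design exists. Wei, Ge and Colbourn [4] determined when well balanced triple systems exist. The same objective arises for incomplete U-statistics [5], and simultaneous optimality of codes is studied in [6]. These works seek exact optimizers. We know of no earlier result showing that the unavoidable loss can be unbounded.

Our tools come from design theory. Signed designs are due to Graver and Jurkat [7] and Wilson [8]. Our rounding procedure applies the nearest-plane idea of Babai [9] to their lattice. Our lower bound uses a robust form of the rank argument of Ray-Chaudhuri and Wilson [10], in the spirit of [11]. That argument is known to tolerate negative weights; see [12] for the spherical case. We also use the small designs of Kuperberg, Lovett and Peled [13].

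## IV. Preliminaries and Notation

Let $\mathcal S$ be the set of $c$ servers and let $1\le r<c$. Let $\Omega$ be the family of $r$-subsets of $\mathcal S$. Put
$$N=|\Omega|,\qquad b=c-r,\qquad r_0=\min\{r,b\}.$$
We describe an assignment $D$ by the vector $z_D\in\mathbb Z_{\ge0}^\Omega$ that counts the jobs sent to each $r$-set. It is a *balanced $(n,k,r,c)$ assignment* if there are $n$ jobs and each server has $k$ of them. Dealing out the clones cyclically gives one whenever $nr=kc$.

For $y\in\mathbb R^\Omega$, the *total* of $y$ is $\sum_e y(e)$. For $X\subseteq\mathcal S$, put
$$L_y(X)=\sum_{e\cap X=\emptyset}y(e).$$
If the servers in $X$ respond, the master receives $d=n-L_{z_D}(X)$ distinct jobs. For a uniform $x$-set $X$, the mean of $L_y(X)$ is $q_x$ times the total of $y$, where
$$q_x=\binom bx\Big/\binom cx\le e^{-rx/c}.$$
We write $\sigma_x(y)$ for the variance of $L_y(X)$, and $\sigma_x(D)=\sigma_x(z_D)$. Let $\sigma_x^*$ be the minimum of $\sigma_x(D)$ over balanced $(n,k,r,c)$ assignments. All these variances vanish for $x>b$.

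**Definition 1.** The *price* $\rho_t(n,k,r,c)$ is the least $K\ge1$ for which some balanced $(n,k,r,c)$ assignment $D$ satisfies
$$\sigma_x(D)\le K\sigma_x^*\qquad\text{for all }1\le x\le t.$$
We write $\rho=\rho_b$, so that $\rho_t\le\rho$.

Theorem 2 of [1] gives $\rho=1$ when a proximally compact assignment exists.

We use the standard decomposition of the Johnson scheme [14], [15]:
$$\mathbb R^\Omega=V_0\oplus\dots\oplus V_{r_0},\qquad N_j=\dim V_j=\binom cj-\binom c{j-1}.$$
The $V_j$ are orthogonal, pairwise non-isomorphic, absolutely irreducible modules for the permutations of $\mathcal S$. The space $V_0\oplus\dots\oplus V_j$ is spanned by the functions $\mathbb 1[I\subseteq e]$ with $|I|\le j$. Its members are said to have degree at most $j$. The space $V_j$ is spanned by the *heads of order $j$*,
$$f(e)=\prod_{i=1}^j\big(\mathbb 1[u_i\in e]-\mathbb 1[v_i\in e]\big),$$
where $u_1,v_1,\dots,u_j,v_j$ are distinct servers.

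Norms are Euclidean unless marked otherwise. Let $y_j$ be the projection of $y$ onto $V_j$, and put
$$\Phi_j(y)=N\|y_j\|^2/N_j .$$
By symmetry, $\Phi_j=1$ on each coordinate vector, so $\Phi_j(y)\le\|y\|_1^2$. For a uniform permutation $\pi$ of $\mathcal S$, Schur orthogonality gives
$$\mathbb E\langle y,g\circ\pi\rangle^2=\sum_j\Phi_j(y)\,\|g_j\|^2/N. \tag{1}$$

For a head $f$ of order $j$, let $\theta_j$ be the mean of $f^2$ over $\Omega$, and define $\beta_j$ and $\bar f$ by
$$\theta_j=\frac{2^j\binom{c-2j}{r-j}}{N},\qquad \beta_j=\frac{4^j}{\theta_j},\qquad \bar f=\frac{f}{\binom{c-2j}{r-j}}.$$
Then $\beta_j\ge1$ and $\Phi_j(\bar f)=\beta_j/N_j$.

## V. The Variance and Its Components

**Lemma 1.** For $1\le x\le b$ and $y\in\mathbb R^\Omega$,
$$\sigma_x(y)=\sum_{j=1}^{\min\{x,r_0\}}\omega_j(x)\Phi_j(y),\qquad 0<\omega_j(x)\le\frac{2^j}{\beta_j}\binom xj ,$$
where the weights do not depend on $y$. If also $j\le c/3$, then $\omega_j(j)\ge2^{j-1}/\beta_j$.

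The proof is in Appendix A. In particular, an assignment is balanced exactly when $\Phi_1(z_D)=0$.

The first way to make the variance small is to choose the assignment at random.

**Lemma 2.** Let $D$ be uniform among balanced $(n,k,r,c)$ assignments with labelled jobs, and let $m$ be the number of servers shared by two fixed jobs. Let $m_0$ be the intersection size of two independent uniform members of $\Omega$. Then $\mathbb E\varphi(m)\le\mathbb E\varphi(m_0)$ for every nondecreasing $\varphi$. Consequently, $\mathbb E\sigma_x(D)\le nq_x(1-q_x)$.

The proof is in Appendix B. The second way allows negative multiplicities, and gives a bound independent of the number of jobs.

**Lemma 3.** Let $1\le a\le x\le r_0$, and let $z\in\mathbb Z^\Omega$ satisfy $\Phi_1(z)=\dots=\Phi_a(z)=0$. There is $z'\in\mathbb Z^\Omega$ with the same total such that
$$\Phi_j(z')=0\quad(1\le j\le a),\qquad \Phi_j(z')\le\beta_j/4\quad(a<j\le x).$$
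If $x\ge2$ and $\|z\|_1\le H:=\binom cx$, we may also require $\|z'\|_1\le H^7$.

The proof is in Appendix C. By Lemma 1 and the binomial theorem, this vector satisfies
$$\sigma_u(z')\le3^u/4 \tag{2}$$
for all $u\le x$, and for all $u\le b$ if $x=r_0$.

## VI. Results on the price $\rho$

### A. Lower bound

We begin with an explicit example of the conflict between two values of $x$.

**Example 1.** Let $c=2r$ with $r\ge4$, and let $n=(r-3)N+4$ and $k=n/2$. We show that
$$\rho\ge\tfrac12\big(\sqrt{c+1}-1\big).$$
Subtract $r-3$ from every multiplicity. This changes no variance and leaves an integer vector of total $4$.

Two disjoint pairs of complementary $r$-sets give $\sigma_r^*\le\frac4N(1-\frac4N)$.

For $x=2$, name the servers $u_1,v_1,\dots,u_r,v_r$. Give weight $-(r-3)$ to $\{u_1,\dots,u_r\}$ and weight $1$ to its complement. Give weight $1$ also to each of the $r$ sets obtained from $\{u_1,\dots,u_r\}$ by replacing one $u_i$ with $v_i$. Every server then has load $2$. Moreover, $L(X)=1$ on every pair $X$ except the pairs $\{u_i,v_i\}$, where $L(X)=0$. Hence $\sigma_2^*\le\eta(1-\eta)$, where $\eta=1/(c-1)$.

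Now suppose that $z$ comes from a balanced assignment within a factor $K$ of optimal at both values. Since $\|z\|^2\ge4$,
$$\sigma_r(z)=\frac{\|z\|^2}{N}-\frac{16}{N^2}\ge\frac{\|z\|^2}{N}\Big(1-\frac4N\Big).$$
Thus $\|z\|^2\le4K$, and $z$ has at most $4K$ nonzero entries.

Let $\xi=\mathbb E(L_z(X)-1)^2$ for a uniform pair $X$. The integer $L_z(X)-1$ has mean $-\eta$, so $\xi\ge\eta$. Hence $\sigma_2(z)=\xi-\eta^2\ge\xi(1-\eta)$, and $\xi\le K\eta$.

Let $\chi_e\in\{\pm1\}^c$ be the sign vector of $e$, and put $M=\sum_e z(e)\chi_e\chi_e^{\mathsf T}$. This matrix has rank at most $4K$, diagonal entries $4$, and off-diagonal entries $4(L_z(\{u,v\})-1)$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ gives $c\le4K(1+K)$, as required.

Higher-order components turn this square-root loss into an exponential one.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $r\le c/2$ and $t\le c-r$, and put
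$$s=\Big\lfloor10^{-5}\,\frac{t\,r^2}{c^2}\Big\rfloor,\qquad\tau=\min\{t,r\}.$$
Suppose that $s\ge8$, and that either $r$ divides $c$ or $c\le4^s$. Then there are $n,k$ with $nr=kc$ and $n\le\binom c\tau^{C_0}$ such that
$$\rho_t(n,k,r,c)>2^s .$$

A detailed proof is in Appendix D.

*Proof Sketch.* Take the number of jobs in a union of $\tau$-designs, plus a remainder $n'$. The designs contribute no variance for $x\le t$. Subtracting them from any assignment leaves an integer vector $z$ of total $n'$.

For $x\ge t/2$, the assignment must compete with a random placement of the remainder. This forces the restriction of $z$ to a random set of servers to have small support. For $x\le2s$, it must compete with the signed placement of Lemma 3. This forces a large matrix of moments of that restriction to be close to a multiple of the identity. The rank of the matrix is at most the size of the support, and the two requirements are incompatible. ∎

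For $t=c-r$, the exponent $s$ has order $r^2/c$, the mean overlap of two random jobs. For $r=c/2$ and fixed $t\ge3.2\cdot10^6$, the theorem gives $\rho_t>2^{\lfloor t/400000\rfloor}$ with $n\le c^{C_0t}$, for every even $c\ge2t$.

### B. Upper bound

**Theorem 2.** For all $1\le r<c$ and all positive $n,k$ with $nr=kc$,
$$\rho(n,k,r,c)\le\min\{4n^7,\ 2^{5c}\}.$$

A detailed proof is in Appendix E.

*Proof Sketch.* Take an assignment with zero variance for as many values of $x$ as possible. At the remaining values, integrality and a Fisher-type inequality bound $\sigma_x^*$ from below. This gives $4n^7$. When $n$ is very large, Lemma 3 reduces the remaining variances and keeps the multiplicities nonnegative. ∎

**Corollary 1.** Fix $0<\alpha_0\le1/2$. For all large $c$ and all $r$ with $\alpha_0c\le r\le c/2$,
$$\max_{n,k}\rho(n,k,r,c)=2^{\Theta(c)}.$$
Some $n,k$ satisfy both $\rho\ge2^{\delta c}$ and $\rho\ge n^\delta$. Here $\delta>0$ and the implied constants depend only on $\alpha_0$.

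*Proof.* Take $t=c-r$ in Theorem 1. Then $s\ge\lfloor\alpha_0^2c/200000\rfloor$, so its hypotheses hold for large $c$, and it gives $n\le2^{C_0c}$. Theorem 2 supplies the upper bound. ∎

## VII. When $x$ is random

Suppose that $x$ has distribution $\mathcal P$. By the law of total variance, the variance of $d$ is
$$\mathbb E_{\mathcal P}\,\sigma_x(D)+n^2\operatorname{Var}_{\mathcal P}(q_x).$$
Point masses are allowed, so $\rho$ is also the least factor within which one balanced assignment is optimal for every $\mathcal P$. The general guarantee of [1, Theorem 5] thus has the same limits. For binomial distributions, however, a constant factor suffices.

**Theorem 3.** Let $1\le r<c$ and $nr=kc$, and suppose that each server straggles independently with probability $p$. There is a balanced $(n,k,r,c)$ assignment whose variance, for every $p\in[0,1]$, is at most $2+r/c$ times the minimum at that $p$. The minimum may be taken over all assignments of $n$ jobs with $r$ clones each, balanced or not.

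The proof is in Appendix F, where we also observe that the factor cannot always be $1$.

## VIII. Conclusion

The worst-case price of not knowing the number of stragglers is $2^{\Theta(c)}$ in terms of servers and $n^{\Theta(1)}$ in terms of jobs. Under independent straggling it is less than $3$.

The constants in our exponents are far apart, and we have not optimized them. The lower bound concerns specially chosen $n$ and requires $r^2/c$ to be large. It also concerns ratios of variances, some of which are very small. Indeed, Appendix E shows that for $n\ge4^c$ one assignment has $\sigma_x\le3^x/4$ for all $x$. Future work could determine the price when $r^2/c$ is bounded, and the best constant in Theorem 3.

## Appendix

### A. Proof of Lemma 1

Apply (1) to $g(e)=\mathbb 1[e\cap X=\emptyset]$, which has degree at most $x$. The term $j=0$ is the squared mean of $L_y$. The remaining terms give the expansion.

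To compute the weights, take $y=\bar f$ for a head $f$ of order $j\le\min\{x,r_0\}$. If $X$ contains both members of a pair $\{u_i,v_i\}$, every term of $L_f(X)$ is zero. If it contains neither, the terms cancel on exchanging $u_i$ and $v_i$. If it contains exactly one member of each pair, then $L_f(X)=\pm\binom{c-x-j}{r-j}$. Therefore
$$\omega_j(x)\beta_j=N_j\sigma_x(\bar f)=2^j\,\frac{N_j\binom{c-2j}{x-j}}{\binom cx}\left(\frac{\binom{c-x-j}{r-j}}{\binom{c-2j}{r-j}}\right)^2 .$$
This is positive because $j\le x\le b$. The last factor is at most $1$, and
$$N_j\binom{c-2j}{x-j}\le\binom cj\binom{c-j}{x-j}=\binom cx\binom xj .$$
This proves the upper bound. For $x=j$, the formula gives $\omega_j(j)\beta_j=2^j\big(1-\frac j{c-j+1}\big)$, which is at least $2^{j-1}$ when $j\le c/3$. ∎

### B. Proof of Lemma 2

Fix the server sets of the two jobs. The number of ways to assign the other jobs depends only on the overlap $m$; call it $F(m)$. We claim that $F(m+1)\le F(m)$ whenever both overlaps are possible for $r$-sets.

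At overlap $m+1$, some server $u$ has both jobs and some server $v$ has neither. Move the second job from $u$ to $v$. The overlap becomes $m$, and the remaining loads at $(u,v)$ change from $(k-2,k)$ to $(k-1,k-1)$.

Fix the placement of the other jobs outside $\{u,v\}$. This determines which of them need exactly one of $u,v$. If a completion exists before the move, the number of such jobs is even, say $2w$. There are then $\binom{2w}{w-1}$ completions before the move and $\binom{2w}w$ after it. This proves the claim.

The law of $m$ is thus the law of $m_0$ reweighted by a nonincreasing function. Chebyshev's sum inequality gives $\mathbb E\varphi(m)\le\mathbb E\varphi(m_0)$.

The indicators that two jobs are lost have covariance
$$\binom{c-2r+m}x\Big/\binom cx-q_x^2 .$$
This is nondecreasing in $m$ and has mean zero when $m$ is replaced by $m_0$. Each indicator has variance $q_x(1-q_x)$. Summing gives the last assertion. ∎

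### C. Proof of Lemma 3

Let $f$ be a head of order $j$. Let $T$ be a set of $r-j$ servers disjoint from its $2j$ servers. The associated *pod* is
$$P(e)=f(e)\,\mathbb 1[T\subseteq e].$$
It is an integer vector with $\|P\|_1=2^j$.

For $|I|\le j$, the inner product of $P$ with $\mathbb 1[I\subseteq e]$ vanishes unless $I$ contains one member of each pair. In that case it is $\pm1$, independently of $T$. Hence all pods with head $f$ have the same projection onto $V_0\oplus\dots\oplus V_j$. Their average over $T$ is $\bar f\in V_j$. It follows that

- $P_l=0$ for $l<j$, and $P_j=\bar f$;
- for $l>j$ and uniform $T$, the component $P_l$ has mean zero, and $\Phi_l(P)\le4^j$.

Start with $y=z$, and perform the following step for $j=a+1,\dots,x$.

*Expanding the component.* Let $f$ be a uniform head of order $j$. By Schur's lemma, the operator $w\mapsto\mathbb E[\langle w,\bar f\rangle\bar f]$ on $V_j$ is multiplication by $\|\bar f\|^2/N_j$. Together with Cauchy–Schwarz, this gives a representation $y_j=\sum_i\gamma_i\bar f_i$ with
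$$\sum_i|\gamma_i|\le\sqrt{N_j}\,\frac{\|y_j\|}{\|\bar f\|}=N_j\sqrt{\Phi_j(y)/\beta_j}\le N_j\sqrt{\Phi_j(y)} .$$
Among the representations minimizing $\sum|\gamma_i|$, take one with the fewest terms. Its vectors are linearly independent, since a dependence could be used to remove a term without increasing the sum. So it has at most $N_j$ terms.

*Rounding.* Round each $\gamma_i$ to an adjacent integer $\gamma_i'$, independently and without bias. Then
$$\mathbb E\,\Phi_j\Big(\sum_i(\gamma_i-\gamma_i')\bar f_i\Big)\le N_j\cdot\frac14\cdot\frac{\beta_j}{N_j}=\frac{\beta_j}4.$$
Fix a rounding that attains this bound, and put $\Gamma_j=\sum_i|\gamma_i'|$.

*Subtracting pods.* For each $i$, subtract from $y$ a sum of $|\gamma_i'|$ pods with head $f_i$, each multiplied by the sign of $\gamma'_i$. The components below $j$ are unchanged, and the new vector has $\Phi_j\le\beta_j/4$.

After the last step we have a vector $z'$ with the required components, whatever sets $T$ were used.

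It remains to choose these sets so that $\|z'\|_1$ is small. Let $U_j^2=\sum_{l=j}^x\Phi_l(y)$ just before step $j$. Then $\Gamma_j\le N_j(U_j+1)$. If the sets $T$ are independent and uniform, the changes in the higher components are independent and have mean zero. Some choice therefore satisfies
$$U_{j+1}^2\le U_j^2+x4^j\Gamma_j\le\big(U_j+x4^xN_j\big)^2 .$$
Since $2\le x\le c/2$, we have $H\ge2^x\ge\max\{4,x\}$. Also $\sum_{j\le x}N_j=H$ and $U_{a+1}\le\sqrt x\,H\le H^2$. Thus $U_j\le H^2+H^4$ throughout, and
$$\|z'\|_1\le H+2^x\sum_j\Gamma_j\le H+H^2(H^2+H^4+1)\le H^7 .\qquad∎$$

### D. Proof of Theorem 1

We use the following result.

**Theorem** ([13, Theorem 1.3]). There is an absolute constant $C$ such that, for all $1\le\tau\le r\le c$, some nonempty family of at most $(Cc/\tau)^{C\tau}$ members of $\Omega$ covers all $\tau$-subsets of $\mathcal S$ equally often.

Such a family is a $\tau$-design. Its indicator vector has $\Phi_j=0$ for $1\le j\le\tau$.

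Put
$$\alpha=r/c,\qquad h=\lfloor t/4\rfloor,\qquad\Delta=\binom hs,\qquad K=2^s .$$
The hypotheses give $h\ge t/5$ and $4s\le\tau$. They also give
$$\Delta\ge(h/s)^s\ge(20000/\alpha^2)^s,\tag{3}$$
$$\Delta\le\alpha^{-s}(1+\alpha)^h\le e^{s/\alpha+\alpha h}\le e^{\alpha t/2}.\tag{4}$$
For $0\le j\le r/2$, the ratio
$$\frac{\theta_{j+1}}{\theta_j}=\frac{r-j}{c-2j}\cdot\frac{2(b-j)}{c-2j-1}$$
has its first factor in $[\alpha/2,\alpha]$ and its second in $[1,2]$. Hence
$$\alpha/2\le\theta_{j+1}/\theta_j\le2\alpha.\tag{5}$$

**Step 1: the parameters and two competitors.** Either hypothesis on $c$ gives $c/\gcd(c,r)\le\alpha^{-2s}$. By (3), this is at most $\Delta/(16K)$. So there is a multiple $n'$ of $c/\gcd(c,r)$ with
$$\frac\Delta{16K}\le n'\le\frac\Delta{8K}.\tag{6}$$
A balanced assignment with $n'$ jobs exists, and $n'\le H:=\binom c{2s}$. Apply Lemma 3 to it with $a=1$ and $x=2s$. We obtain an integer vector $y$ of total $n'$ with $\Phi_1(y)=0$ and $\|y\|_1\le H^7$, which satisfies (2) for $u\le2s$.

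Let $z_0$ be the sum of $H^7$ permuted copies of the $\tau$-design above, chosen so that $z_0+y\ge0$. This is possible because, for each unit of negative weight that $y$ puts on a set $e$, we can use one copy that contains $e$.

Let $n$ be the total of the balanced assignment $z_0+y$, and let $k=nr/c$. Since $c/\tau\ge2$ and $H\le\binom c\tau$, we have $n\le\binom c\tau^{C_0}$ for an absolute constant $C_0$.

By Lemma 1, adding $z_0$ to a vector does not change $\sigma_x$ for $x\le t$. We may add it to $y$, or to the random assignment of Lemma 2 with $n'$ jobs. These two competitors give
$$\sigma_x^*\le3^x/4\quad(x\le2s),\qquad\sigma_x^*\le n'q_x\quad(x\le t).\tag{7}$$

Suppose, for a contradiction, that a balanced $(n,k,r,c)$ assignment $D$ has $\sigma_x(D)\le K\sigma_x^*$ for all $x\le t$. Put $z=z_D-z_0$. This is an integer vector of total $n'$, and $\sigma_x(z)=\sigma_x(D)$ for $x\le t$.

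**Step 2: the low components of $z$ are small.** For $1\le j\le2s$, Lemma 1, (7) and (5) give
$$\Phi_j(z)\le\frac{\sigma_j(z)}{\omega_j(j)}\le\frac K2\cdot\frac{6^j}{\theta_j}\le\frac K2\Big(\frac{144}{\alpha^2}\Big)^s.\tag{8}$$

**Step 3: restrictions of $z$ have small support.** For $W\subseteq\mathcal S$ and $Y\subseteq W$, define
$$z^W(Y)=\sum_{e\cap W=Y}z(e).$$
Let $R(W)$ be the number of nonzero entries of $z^W$. Integrality gives $R(W)\le\|z^W\|^2$. Also, $R(W')\le R(W)$ whenever $W'\subseteq W$.

Add $b-r$ dummy points to $\mathcal S$, making $2b$ points in all. Choose a uniform $t$-subset $\widetilde W$ of these points, and let $W=\widetilde W\cap\mathcal S$. Then
$$\mathbb E\|z^W\|^2=\sum_{e,e'}z(e)z(e')\Pr\big[\widetilde W\cap(e\triangle e')=\emptyset\big].$$
For given $e,e'$, put $i=|e\setminus e'|$. Partition the $2b$ points into $b$ couples so that $e\triangle e'$ is a union of $i$ couples. Let $U$ be the number of couples that meet $\widetilde W$. Its law does not depend on the partition, and $t/2\le U\le t$. Given $U$, the set of couples met is uniform. The probability above is therefore
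$$\mathbb E\Big[\binom{b-i}U\Big/\binom bU\Big].$$
On the other hand, expanding the second moment of $L_z$ on $u$-sets gives
$$\sigma_u(z)+n'^2q_u^2=q_u\sum_{e,e'}z(e)z(e')\binom{b-|e\setminus e'|}u\Big/\binom bu .$$
Combining these identities with (7) and (4), we obtain
$$\mathbb E\|z^W\|^2=\mathbb E\Big[\frac{\sigma_U(z)}{q_U}+n'^2q_U\Big]\le Kn'+n'^2e^{-\alpha t/2}\le2Kn' .$$

The real servers make up at least half of the $2b$ points. By symmetry, $|W|\ge t/2\ge2h$ with probability at least $1/2$. Condition on $|W|\ge 2h$ and choose a uniform $2h$-subset $W'$ of $W$. Then $W'$ is a uniform $2h$-subset of $\mathcal S$, and (6) gives
$$\mathbb E\,R(W')\le4Kn'\le\Delta/2.\tag{9}$$

**Step 4: the rank bound.** List $W'$ in uniformly random order as $u_1,v_1,\dots,u_h,v_h$. For each $s$-set $A\subseteq\{1,\dots,h\}$, let $f_A$ be the head formed from the pairs indexed by $A$. Define the symmetric $\Delta\times\Delta$ matrix
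$$M_{A,B}=\langle z,f_Af_B\rangle .$$
Each $f_A(e)$ depends only on $e\cap W'$. Thus $M$ is a sum of $R(W')$ matrices of rank at most one.

Put $G=M-n'\theta_sI$. On the kernel of $M$, this matrix acts as $-n'\theta_s$. By (9),
$$\mathbb E\|G\|_F^2\ge n'^2\theta_s^2\Delta/2.\tag{10}$$

The mean of $f_Af_B$ over $\Omega$ is $\theta_s$ if $A=B$. Otherwise it is zero, as one sees by exchanging a pair indexed by $A\triangle B$. Hence
$$G_{A,B}=\big\langle z-\tfrac{n'}N\mathbf 1,\ f_Af_B\big\rangle .$$
The function $f_Af_B$ has degree at most $2s$ and mean square $\theta_{|A\cup B|}$. So (1) gives
$$\mathbb E\,G_{A,B}^2\le\theta_{|A\cup B|}\max_{1\le j\le2s}\Phi_j(z).$$
Fix $A$ and group the sets $B$ by $i=|B\setminus A|$. By (5),
$$\sum_B\theta_{|A\cup B|}\le\theta_s\sum_{i=0}^s\binom si\binom hi(2\alpha)^i\le\theta_s2^s\Delta(2\alpha)^s\le8^s\Delta\theta_s^2 .$$
The middle inequality holds because $\binom hi(2\alpha)^i$ increases for $i\le s$, as $\alpha h\ge s$ and $h\ge2s$. Summing over $A$ and using (8) gives
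$$\mathbb E\|G\|_F^2\le\Delta^2\theta_s^2\,\frac K2\Big(\frac{1152}{\alpha^2}\Big)^s.\tag{11}$$

From (10) and (11), $n'^2\le K\Delta(1152/\alpha^2)^s$. Now use (6), $K=2^s$ and $256\le2^s$:
$$\Delta\le256K^3\Big(\frac{1152}{\alpha^2}\Big)^s\le\Big(\frac{18432}{\alpha^2}\Big)^s .$$
This contradicts (3). ∎

### E. Proof of Theorem 2

Let $t\in[1,b]$ be the largest value with $\sigma_t^*=0$, and let $D_0$ attain it. Such a value exists because $\sigma_1^*=0$. By Lemma 1, $\Phi_j(z_{D_0})=0$ for $1\le j\le\min\{t,r_0\}$, so $\sigma_x(D_0)=0$ for all $x\le t$. If $t\ge r_0$, all its variances vanish and $\rho=1$. Assume from now on that $t<r_0$.

A nonconstant integer-valued function on $Q$ equally likely points has variance at least $(Q-1)/Q^2\ge1/(2Q)$. Hence
$$\sigma_x^*\ge\frac1{2\binom cx}\qquad(t<x\le b).\tag{12}$$

**The bound $2^{5c}$.** If $n<4^c$, then $\sigma_x(D_0)\le n^2/4<2^{4c}/4$, and (12) suffices.

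If $n\ge4^c$, apply Lemma 3 to $z_{D_0}$ with $a=t$ and $x=r_0$. Since $\beta_j\le2^jN\le4^c$,
$$\Big\|z'-\frac nN\mathbf 1\Big\|^2=\sum_{j\ge1}\frac{N_j}N\Phi_j(z')\le4^c\le\Big(\frac nN\Big)^2.$$
Thus $z'\ge0$, and $z'$ is a balanced assignment. Its variance is zero for $x\le t$, and at most $3^x/4$ for all $x$ by (2). By (12), it is within a factor $6^c\le2^{5c}$ of optimal.

**The bound $4n^7$.** Note that $n>k\ge1$. We first show that
$$\sigma_{t+1}^*\ge\frac1{2n^4}.\tag{13}$$

Suppose that $t\ge2$, and put $a=\lfloor t/2\rfloor$. Every $g$ of degree at most $a$ satisfies $\langle z_{D_0},g^2\rangle=\frac nN\|g\|^2$. No nonzero such $g$ vanishes on the support of $z_{D_0}$, so $n\ge\binom ca$; this is the argument of [10]. Every $(t+1)$-set is a union of four $a$-sets, so $\binom c{t+1}\le n^4$. Now (12) gives (13).

If $t=1$ and $c\le2n$, then $\binom c2\le n^4$, and (12) again applies.

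Finally, let $t=1$ and $c>2n$. Let $A_D$ be the $n\times c$ incidence matrix of any balanced assignment $D$, and let $J$ be the all-ones matrix. Put
$$\lambda=\frac{k(r-1)}{c-1},\qquad G=A_D^{\mathsf T}A_D-(k-\lambda)I-\lambda J .$$
Then $G$ has zero diagonal and $\|G\|_F^2=c(c-1)\sigma_2(D)$. The kernel of $A_D$ is orthogonal to $\mathbf 1$, so at least $c-n$ eigenvalues of $G$ equal $-(k-\lambda)$. Since $G$ has trace zero, the other $n$ eigenvalues sum to $(c-n)(k-\lambda)$. Moreover, $k-\lambda\ge k(n-k)/n\ge1/2$. By Cauchy–Schwarz,
$$c^2\sigma_2(D)\ge\frac{(c-n)^2}{4n}\ge\frac{c^2}{16n}.$$
As $n\ge2$, this proves (13) in the last case.

Next, reveal the responding servers in uniformly random order, and let $X_x$ consist of the first $x$. For every assignment $D$, the sequence $L_{z_D}(X_x)/q_x$, $x\le b$, is a martingale. So $\sigma_x(D)/q_x^2$ is nondecreasing in $x$, and (13) gives
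$$\sigma_x^*\ge\frac{q_x^2}{2n^4}\qquad(t<x\le b).$$
Also $\sigma_x(D_0)\le n^2q_x$, because the number of lost jobs lies in $[0,n]$ and has mean $nq_x$.

If $nq_x>1/2$, the ratio $\sigma_x(D_0)/\sigma_x^*$ is at most $2n^6/q_x\le4n^7$. If $nq_x\le1/2$, integrality gives $\sigma_x^*\ge nq_x(1-nq_x)\ge nq_x/2$, and the ratio is at most $2n$. ∎

### F. Proof of Theorem 3

Consider any assignment of $n$ jobs with $r$ clones each. For $I\subseteq\mathcal S$, let $\deg(I)$ count the jobs assigned to every server in $I$. Over uniform $j$-sets $I$, with $1\le j\le r$, its mean is
$$\lambda_j=n\binom rj\Big/\binom cj .$$
Let $S_j$ be its second moment. Writing $m_{a,a'}$ for the overlap of jobs $a$ and $a'$, we have
$$\binom cjS_j=\sum_{a,a'}\binom{m_{a,a'}}j,\tag{14}$$
where the sum is over ordered pairs, including $a=a'$.

The indicators that two jobs with overlap $m$ are lost have covariance $p^{2r-m}-p^{2r}$. Expanding this by the binomial theorem gives the known formula (cf. [3], [5])
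$$\operatorname{Var}(d)=\sum_{j=1}^r\binom cjp^{2r-j}(1-p)^jS_j.\tag{15}$$
Integrality and Jensen's inequality give $S_j\ge\max\{\lambda_j,\lambda_j^2\}$. It therefore suffices to find a balanced assignment with
$$S_j\le(2+r/c)\max\{\lambda_j,\lambda_j^2\}\qquad\text{for all }j.\tag{16}$$

We use two monotonicity properties. First, $S_j/\lambda_j^2$ is nondecreasing in $j$, because $\deg(I)/\lambda_{|I|}$ is a martingale along a random chain of sets. Second, $S_j/\lambda_j$ is nonincreasing, by (14) and the fact that $\binom mj/\binom rj$ is nonincreasing in $j$ for $m\le r$.

The $\lambda_j$ decrease from $\lambda_1=k\ge1$. Let $i$ be the last index with $\lambda_i\ge1$. Define the nonnegative quantities
$$\xi=\frac{S_i}{\lambda_i^2}-1,\qquad\eta=\frac{S_{i+1}}{\lambda_{i+1}}-1,$$
with $\eta=\lambda_{i+1}=0$ if $i=r$.

For a uniformly random balanced assignment, Lemma 2 and (14) give $\mathbb ES_j\le\lambda_j+\lambda_j^2$. Since $1/\lambda_i$ and $\lambda_{i+1}$ both lie in $[0,1]$,
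$$\mathbb E(\xi+\eta)\le\frac1{\lambda_i}+\lambda_{i+1}\le1+\frac{\lambda_{i+1}}{\lambda_i}\le1+\frac rc .$$
Choose an assignment with $\xi+\eta\le1+r/c$. The first monotonicity property gives (16) for $j\le i$, and the second gives it for $j>i$. ∎

**Remark.** The factor cannot be $1$ for the parameters of Example 1 with $r\ge5$. By (15), an assignment optimal for all $p$ minimizes $S_r$, as $p\to0$. It also minimizes $(S_1,S_2)$ lexicographically, as $p\to1$. It would then be balanced and would minimize both $\sigma_r$ and $\sigma_2$, which the example rules out. So these parameters also violate the conjecture of [2].
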